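# Imitation Learning in Linear MDPs at the Cost of Evaluating One Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many trajectories are needed to imitate an arbitrary expert in a discounted linear MDP from its feature expectation vector. With effective horizon $H$, dimension $d$ and cost vectors of unit norm,
$$O(H^2/\epsilon^2)+\widetilde O(\mathrm{poly}(d,H)/\epsilon)$$
trajectories suffice. The first term is optimal up to a constant and does not contain $d$. The best previous bound was $\widetilde O(d^3H^{4.5}/\epsilon^2)$.

The result rests on a fast rate for reinforcement learning. Given the feature expectation of an unknown policy, $\widetilde O(\mathrm{poly}(d,H)/\epsilon)$ trajectories suffice to compete with that policy on every linear cost announced afterwards. No gap, coverage or curvature condition is needed, and the algorithm uses no exploration bonus.

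## 1 Introduction

In apprenticeship learning [1, 2], the learner receives the expert's expected feature vector and interacts with a Markov decision process (MDP). It must return a policy that is as good as the expert for an unknown linear cost. When the transitions are also linear in the features, the sample complexity need not depend on the number of states.

The first guarantee for discounted linear MDPs [4] assumed that the learner's policies excite every feature direction. Viano, Skoulakis and Cevher [5] removed this assumption with ILARL. Following [3], they split the error between a cost player and a policy player, and treated the second as a learner in an adversarial MDP. Moulin, Neu and Viano [6] improved the policy player and reached the rate $\epsilon^{-2}$.

In these algorithms the policy player dominates the sample complexity. This cannot be avoided while it competes with *every* policy, because it then solves reinforcement learning. That costs order $d/\epsilon^2$ already in a $d$-armed bandit, and $d^2/\epsilon^2$ in general [7]. Accordingly, [5] asks whether its finite horizon bound $d^3H^4/\epsilon^2$ can be lowered by a factor $dH$.

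Imitation, however, requires competing with only one policy, and the learner knows that policy's feature expectation.

**Our contribution.** We show that this knowledge makes the policy player a lower order term.

- **A fast rate for the policy player.** After $\widetilde O(\mathrm{poly}(d,H)/\epsilon)$ trajectories, we can compute for any linear cost a policy that is at most $\epsilon$ worse than the expert.
- **The optimal leading term for imitation.** For cost vectors of norm at most $W$, both the interactions and the expert trajectories have leading term $\Theta(W^2H^2/\epsilon^2)$. The normalization of [5] is $W=1$. Imitation then costs as much, to leading order, as a Monte Carlo evaluation of one policy.
- **The finite horizon case.** The leading term is $H^2/\epsilon^2$, which improves on [5] by a factor $d^3H^2$.

| Algorithm | Setting | MDP trajectories |
|---|---|---|
| PPIL [4] | Discounted, excitation $\beta$ | $\widetilde O(d^2H^9\beta^{-6}\epsilon^{-5})$ |
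| ILARL [5] | Discounted | $\widetilde O(d^3H^8\epsilon^{-4})$ |
| FRA-IL [6] | Discounted | $\widetilde O(d^3H^{4.5}\epsilon^{-2})$ |
| **Theorem 1** | Discounted | $O(H^2\epsilon^{-2})+\widetilde O((d^2H^6+d^3H^3)\epsilon^{-1})$ |
| **Theorem 3** | Discounted | $\Omega(H^2\epsilon^{-2}+dH\epsilon^{-1})$ |
| BRIG [5] | Episodic | $\widetilde O(d^3H^4\epsilon^{-2})$ |
| **Theorem 4** | Episodic | $O(H^2\epsilon^{-2})+\widetilde O(\mathrm{poly}(d,H)\epsilon^{-1})$ |

*Table 1: Imitation from a feature expectation vector, with $W=1$.*

**Related Works.** The closest results are [5, 6]. The latter also proves lower bounds of order $\epsilon^{-2}$, which grow with $d$ for the interactions. Its learner sees only the expert's cost features, and these need not describe the transitions. As in [4, 5], our learner receives the expectation of the features that describe both.

If the expert's states and actions are observed, imitation is possible offline [8], and demonstrations can accelerate reinforcement learning [9]. Our learner sees neither. The recent fast rates of [10, 11] concern regularized objectives, whereas we bound the unregularized suboptimality.

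Several of our ingredients have precedents.

- Duan and Wainwright [12] obtain fast rates by bounding suboptimality by a product of two errors. They assume stability or curvature to control the second factor. We enforce the corresponding property with a test.
- Our first phase is a discounted form of forward training [13, 14]. It builds the resets to expert states that [15] assumes.
- We combine the MDP-E update [16] with the switching rule of [17, 18].
- The test is a bounded, quadratic form of generalized empirical likelihood [19]. Related penalties appear in [20].

## 2 Background and Notation

The MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transitions $P$, initial distribution $\nu_0$ and discount factor $\gamma$. Both $P$ and $\nu_0$ are unknown. We set $H=(1-\gamma)^{-1}$.

We write $\rho[f]$ for the expectation of $f$ under $\rho$, and $PU(s,a)=\sum_{s'}P(s'|s,a)U(s')$. For a stationary policy $\pi$, let $\pi f(s)=\sum_a\pi(a|s)f(s,a)$. The distribution $\rho(s)\pi(a|s)$ is denoted by $\rho\pi$. The letters $c,C$ denote absolute constants. The notation $\widetilde O$ hides logarithms of $d,H,1/\epsilon,1/\delta$ and $\log|\mathcal A|$.

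**Value functions and occupancy measures.** Let $d^\pi$ be the normalized discounted occupancy measure of $\pi$. Given features $\phi(s,a)\in\mathbb R^d$, put $f_v=\langle\phi,v\rangle$ and $\mu(\pi)=d^\pi[\phi]$. The expected discounted cost of $\pi$ under $f_w$ is
$$V(\pi;w)=H\langle\mu(\pi),w\rangle .$$
A mixture of policies draws one of its components at the start of the trajectory.

**Imitation Learning.** The expert may be stochastic, suboptimal and history dependent. Let $d^E$ be its occupancy measure, $p$ the state marginal of $d^E$, and $\mu_E=d^E[\phi]$. Then $d^E=p\pi_E$ for a stationary policy $\pi_E$, and every bounded $U$ satisfies
$$p[U]=(1-\gamma)\nu_0[U]+\gamma\, d^E[PU].\tag{1}$$

The learner receives only the average $\hat\mu$ of $N$ independent vectors $Y$, one for each expert trajectory. Here $Y$ is either the feature at a geometric time or the sum $(1-\gamma)\sum_t\gamma^t\phi(s_t,a_t)$. In both cases
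$$\mathbb EY=\mu_E,\qquad \mathbb E\langle Y,v\rangle^2\le d^E[f_v^2].$$
We allow $N=\infty$, meaning $\hat\mu=\mu_E$.

The learner may run trajectories from $\nu_0$ and stop them at any time. It observes no costs. As in [5], an algorithm is **$\epsilon$-suboptimal** if its output satisfies $\mathbb E[V(\pi^{\rm out};w)-V(\pi_E;w)]\le\epsilon$ for the unknown true $w$.

### 2.1 Setting

**Assumption 1 (Linear MDP).** The features are known and $\|\phi\|_2\le1$. There is a known compact, convex, symmetric set $\mathcal W\subset\mathbb R^d$ such that:

- $|f_v|\le1$ for every $v\in\mathcal W$;
- for every $U:\mathcal S\to[-1,1]$, there is $v\in\mathcal W$ with $PU=f_v$.

**Assumption 2 (Realizable cost).** The true cost vector lies in $\mathcal C=\{w\in\mathcal W:\|w\|_2\le W\}$, where $W\ge1$.

In [5], $P=\Phi M$, where the features and the rows of $M$ have $\ell_1$ norm at most one. That setting is covered by $\mathcal W=[-1,1]^d$ and $W=1$. Every linear MDP in the sense of [21] is covered by $W=\sqrt d$ and $\mathcal W=\{v\in\mathrm{span}\,\phi:\|f_v\|_\infty\le1\}$.

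## 3 Main Results and techniques

**Theorem 1 (Imitation).** Let Assumptions 1 and 2 hold and let $\epsilon\in(0,H]$. Algorithm 4 uses
$$O\Big(\frac{W^2H^2}{\epsilon^2}\Big)+\widetilde O\Big(\frac{d^2H^6+d^3H^3}{\epsilon}\Big)$$
MDP trajectories and $N=O(W^2H^2/\epsilon^2)+\widetilde O(dH^5/\epsilon)$ expert trajectories. Its output satisfies
$$\mathbb E\,\sup_{w\in\mathcal C}\big[V(\pi^{\rm out};w)-V(\pi_E;w)\big]\le\epsilon .$$

**Theorem 2 (Fast rate for the policy player).** Let Assumption 1 hold, $\epsilon\in(0,H]$ and $\delta\in(0,1/2)$. Algorithm 3 uses $N=\widetilde O(dH^5/\epsilon)$ expert trajectories and $\widetilde O((d^2H^6+d^3H^3)/\epsilon)$ MDP trajectories. It builds a map $\mathrm{Plan}$ from cost vectors to policies that needs no further data. With probability at least $1-\delta$,
$$V(\mathrm{Plan}(w);w)\le V(\pi_E;w)+\epsilon\qquad\text{for all }w\in\mathcal W .$$

**Theorem 3 (Lower bounds).** Let $d\ge4$, $\gamma\ge1/2$, $1\le W^2\le d$, $\epsilon\le H/20$ and $\mathcal W=[-1,1]^d$. In the worst case, an $\epsilon$-suboptimal algorithm needs:

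1. $\Omega(W^2H^2/\epsilon^2)$ MDP trajectories, even if $N=\infty$;
2. $\Omega(W^2H^2/\epsilon^2)$ expert trajectories, even if the MDP is known;
3. $\Omega(dH/\epsilon)$ MDP trajectories, even if $N=\infty$ and the cost is known.

These bounds hold with deterministic optimal experts.

Both leading terms in Theorem 1 are therefore optimal, as is the power of $\epsilon$ in Theorem 2. A lower order term that grows with $d$ is necessary.

**Remark 1.** All our trajectories have expected length at most $H$. The algorithms take polynomial time apart from polynomially many convex quadratic programs over $\mathcal W$. Hence they run in polynomial time in the setting of [5]. We treat these programs as solved exactly, since inverse polynomial accuracy changes only constants.

### 3.1 Technique overview

**Error decomposition.** Let $\pi$ be stationary and $w\in\mathcal W$. Its action value function is $f_{q^\pi}$ for some $q^\pi\in(1+\gamma H)\mathcal W=H\mathcal W$. Define
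$$r(\pi)=p\pi[\phi]-\mu_E .$$
Applying (1) to the state value function of $\pi$ gives, for any estimate $q$,
$$\langle\mu(\pi)-\mu_E,w\rangle=\langle r(\pi),q^\pi\rangle=\langle r(\pi),q\rangle-\langle r(\pi),q-q^\pi\rangle.\tag{2}$$
Exponential weights controls the first term at a purely computational cost. The second is the statistical error, which ILARL handles with optimism.

**Making both factors small.** The second term is a product. If we keep only policies whose features are statistically indistinguishable from the expert's, each factor has order $n^{-1/2}$ after $n$ trajectories. Their product then has order $1/n$.

The notion of closeness matters. A policy within Euclidean distance $n^{-1/2}$ of the expert's features may leave the expert's states with probability $n^{-1/2}$, and the estimate $q$ is unreliable there. Our test weighs each direction by the policy's own second moment. Excited directions are matched to accuracy $n^{-1/2}$ and are learned by regression. Unexcited directions are matched to accuracy $1/n$, so they need not be learned.

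**Reaching the expert's states.** The test needs samples from a distribution close to $p$. We obtain one by iterating the same test, starting from $\nu_0$.

## 4 Warm up: Reaching the Expert's States

Fix a tolerance $\alpha\in(0,1/2]$ and set
$$\eta=\frac1{100H},\qquad \kappa=1+3\eta,\qquad J=\Big\lceil\frac{576H^4\log|\mathcal A|}{\alpha^4}\Big\rceil,\qquad \lambda=\frac1{2H}\sqrt{\frac{\log|\mathcal A|}{J}} .$$

We measure the distance from a state distribution $\rho$ to $p$ by
$$D(\rho)=\sup_{\|U\|_\infty\le1}\big\{p[U]-\rho[U+U^2]\big\}\in[0,2].$$
Take $|U|\le1$ and $0\le F\le1$. The choices $\pm U$, $F$ and $-F/2$ in the supremum give
$$|p[U]-\rho[U]|\le\rho[U^2]+D(\rho),\qquad p[F]\le2\rho[F]+D(\rho),\qquad \rho[F]\le2p[F]+4D(\rho).\tag{3}$$

> **Algorithm 1: MDP-E with a feature test.**
>
> **Input:** an empirical state distribution $\hat\rho$, a level $\Delta$, and a critic that maps policies to $H\mathcal W$.
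>
> For $j=1,\dots,J$:
>
> 1. Set $\pi_j(a|s)\propto\exp\big(-\lambda\sum_{i<j}\ell_i(s,a)\big)$.
> 2. Compute $L_j=\max_{v\in\mathcal W}\big\{\langle\hat\mu,v\rangle-\hat\rho\pi_j[f_v+\kappa f_v^2]\big\}$ and a maximizer $v_j$.
> 3. If $L_j>(1+\eta)\Delta+3\alpha$, **reject** $\pi_j$ and set $\ell_j=-f_{v_j}-\eta f_{v_j}^2$.
> 4. Otherwise **accept** $\pi_j$, obtain $q_j$ from the critic, and set $\ell_j=f_{q_j}$.
>
> Return the accepted policies, or the uniform policy if there are none.

> **Algorithm 2: Resets to the expert's states.**
>
> Set $\rho_0=\nu_0$, $\Delta_0=2$ and $T=\lceil2H\log(2/\alpha)\rceil$. For $t=0,\dots,T-1$:
>
> 1. Draw $n$ states from $\rho_t$, with empirical distribution $\hat\rho_t$.
> 2. Run Algorithm 1 with $\hat\rho_t$, $\Delta_t$ and the zero critic. Let $\pi^{(t)}$ be any returned policy.
> 3. Define $\rho_{t+1}$ by $\rho_{t+1}[U]=(1-\gamma)\nu_0[U]+\gamma\,\rho_t\pi^{(t)}[PU]$.
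> 4. Set $\Delta_{t+1}=(1-\frac1{2H})\Delta_t+6\alpha$.

A sample from $\rho_t$ costs one trajectory. Draw $G$ with $\Pr(G=g)=(1-\gamma)\gamma^g$ and let $l=\min(G,t)$. Start from $\nu_0$ and take one step with each of $\pi^{(t-l)},\dots,\pi^{(t-1)}$.

If trajectories instead end at a geometric time, as in [5], we retry until one lasts long enough. The expected number of attempts is $\mathbb E\gamma^{-l}\le1+T/H$, which is logarithmic.

### 4.1 Analysis

Every loss satisfies $|\ell_j|\le2H$. Every iterate therefore belongs to the fixed class $\Pi$ of policies $\pi(a|s)\propto e^{g(s,a)}$, where $g$ is a polynomial of degree at most two in $\phi$ and $\|g\|_\infty\le J$.

We use two concentration events, which Lemma 4 establishes. They state that, for all $v\in\mathcal W$ and $\pi\in\Pi$,
$$|\langle\hat\mu-\mu_E,v\rangle|\le\eta\, d^E[f_v^2]+\alpha,\tag{E0}$$
$$\big|\hat\rho\pi[f_v+\kappa f_v^2]-\rho\pi[f_v+\kappa f_v^2]\big|\le\eta\,\rho\pi[f_v^2]+\alpha.\tag{E1}$$

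**Lemma 1.** Suppose that (E0) and (E1) hold and that $D(\rho)\le\Delta$. For any critic:

(a) Algorithm 1 accepts some iterate, and the average of $\langle r(\pi_j),q_j\rangle$ over the accepted iterates is at most $\alpha$.

(b) Every accepted $\pi$ satisfies, for all $v\in\mathcal W$,
$$\langle\mu_E,v\rangle-\rho\pi[f_v]\le(1+4\eta)\rho\pi[f_v^2]+\eta\, d^E[f_v^2]+(1+\eta)\Delta+5\alpha.\tag{4}$$

The proof, in Appendix A, shows that each rejection produces a loss on which the expert does better than the iterate. Rejections therefore only help the regret bound. The coefficient of $\Delta$ in (4) is close to one, so the discount turns (4) into a contraction.

**Lemma 2.** Suppose that (E0) holds and that (E1) holds in every round of Algorithm 2. Then $D(\rho_t)\le\Delta_t$ for all $t$. In particular, $D(\rho_T)\le13H\alpha$.

## 5 A Fast Rate for the Policy Player

From now on, $\rho=\rho_T$ and $\Delta=13H\alpha$. At each state, let $\chi(\cdot|s)$ be a distribution on actions such that
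$$\max_af_v(s,a)^2\le2d\sum_a\chi(a|s)f_v(s,a)^2\qquad\text{for all }v.\tag{5}$$
The Kiefer–Wolfowitz theorem [22] provides one with $d$ in place of $2d$. The factor $2d$ can be attained in polynomial time [23].

> **Algorithm 3: Policy player.**
>
> **Data collection.** Run Algorithm 2. Draw $n$ further states from $\rho$, with empirical distribution $\hat\rho$. Draw $m$ independent transitions $(s_i,a_i,s_i')$ with $(s_i,a_i)\sim\rho\chi$. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^m$ onto $\{(f_v(s_i,a_i))_i:v\in\mathbb R^d\}$.
>
> **Plan$(w)$.** Run Algorithm 1 with $\hat\rho$, $\Delta$ and the critic
> $$q\in\arg\min_{q\in H\mathcal W}\Big\|\mathsf P\big(f_q(s_i,a_i)-f_w(s_i,a_i)-\gamma\,\pi f_q(s_i')\big)_{i\le m}\Big\|_2 .$$
> Output the uniform mixture of the returned policies.

The critic is a constrained form of least squares temporal difference learning [24]. Its analysis uses two more events. Let $\xi_i(\pi,q)=\pi f_q(s_i')-P\pi f_q(s_i,a_i)$. For all $\pi\in\Pi$, $q\in H\mathcal W$ and $e\in2H\mathcal W$, we require
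$$\|\mathsf P\xi(\pi,q)\|_2^2\le\frac{mH^2\Delta}{32d},\tag{E2}$$
$$\rho\chi[f_e^2]\le\frac2m\sum_if_e(s_i,a_i)^2+\frac{H^2\Delta}{4d}.\tag{E3}$$

The next lemma is the main step. Its bound is linear in $\Delta$, although the critic is accurate only to order $\sqrt\Delta$.

**Lemma 3.** Suppose that (E0)–(E3) hold and that $D(\rho)\le\Delta$. For every $w\in\mathcal W$, every policy $\pi$ accepted in $\mathrm{Plan}(w)$ and its critic $q$ satisfy
$$|\langle r(\pi),q-q^\pi\rangle|\le CH^2\Delta .$$

*Proof of Theorem 2.* Choose $n$, $m$ and $N$ as in Lemma 4, so that all the events hold with probability at least $1-\delta$. Lemma 2 gives $D(\rho)\le\Delta$. Average (2) over the accepted iterates, and apply Lemmas 1(a) and 3:
$$V(\mathrm{Plan}(w);w)-V(\pi_E;w)\le H(\alpha+CH^2\Delta)\le C'H^4\alpha .$$
Take $\alpha=c\epsilon/H^4$. Then $(T+1)n=\widetilde O(d^2H^6/\epsilon)$, $m=\widetilde O(d^3H^3/\epsilon)$ and $N=\widetilde O(dH^5/\epsilon)$. ∎

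**Remark 2.** Theorem 2 also holds for one unknown cost that is observed with bounded noise. Put the observed costs in place of $f_w(s_i,a_i)$. This adds a bounded, conditionally centered term to the noise in (E2). Thus, given the feature expectation of an optimal policy, ordinary reinforcement learning has sample complexity of order $1/\epsilon$.

## 6 Imitation Learning in Infinite Horizon MDPs

As in BRIG [5], the cost player moves first.

> **Algorithm 4: Imitation with a feature test.**
>
> Build Plan with accuracy $\epsilon/4$ and $\delta=\epsilon/(8H)$. Set $w_1=0$. For $k=1,\dots,K$:
>
> 1. Let $\pi^k=\mathrm{Plan}(w_k)$.
> 2. Run $\pi^k$ until a geometric time to obtain $(s,a)\sim d^{\pi^k}$. Set $\phi_k=\phi(s,a)$.
> 3. Let $w_{k+1}$ be the Euclidean projection of $w_k+\frac{W}{2\sqrt K}(\phi_k-\hat\mu)$ onto $\mathcal C$.
>
> Output the uniform mixture of $\pi^1,\dots,\pi^K$.

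*Proof of Theorem 1.* Write $\mu_k=\mu(\pi^k)$. For any $w\in\mathcal C$,
$$\begin{aligned}\sum_k\langle w,\mu_k-\mu_E\rangle={}&\sum_k\langle w_k,\mu_k-\mu_E\rangle+\sum_k\langle w-w_k,\phi_k-\hat\mu\rangle\\&+\sum_k\langle w-w_k,\mu_k-\phi_k\rangle+\sum_k\langle w-w_k,\hat\mu-\mu_E\rangle.\end{aligned}\tag{6}$$
We bound the expected supremum over $w$ of each sum.

1. Theorem 2 is uniform in the cost, so it applies to the adaptive $w_k$. The first sum has expectation at most $K(\epsilon/(4H)+2\delta)=K\epsilon/(2H)$.
2. The gradients have norm at most $2$. The regret bound of online gradient ascent [25] bounds the second sum by $2W\sqrt K$.
3. The vectors $\mu_k-\phi_k$ are martingale differences with second moment at most one, and $w_k$ is predictable. The third sum contributes at most $W\sqrt K$.
4. Since $\mathbb E\|\hat\mu-\mu_E\|_2\le N^{-1/2}$, the fourth sum contributes at most $2WK/\sqrt N$.

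Multiplying by $H/K$ gives the bound
$$\frac\epsilon2+\frac{3WH}{\sqrt K}+\frac{2WH}{\sqrt N}.$$
This is at most $\epsilon$ when $K\ge144W^2H^2/\epsilon^2$ and $N\ge64W^2H^2/\epsilon^2$. Adding the requirements of Theorem 2 completes the proof. ∎

## 7 An improvement for the finite horizon case

Consider the episodic model of [5] with horizon $H\ge2$. The transitions are $P_h=\Phi M_h$, where the features and the rows of $M_h$ have $\ell_1$ norm at most one. The costs satisfy $\|w_h\|_2\le1$. The learner receives the expert's empirical feature mean at each stage.

**Theorem 4.** In this model, there is a polynomial time $\epsilon$-suboptimal algorithm that uses $O(H^2/\epsilon^2)+\widetilde O(\mathrm{poly}(d,H)/\epsilon)$ MDP trajectories and expert trajectories.

*Proof.* Add the stage to the state, append an absorbing terminal state, and put $\gamma=1-1/H$. Use one block of $d$ features for each stage and one coordinate for the terminal state. The move to the terminal state is linear, because $\Phi M_1\mathbf 1=\mathbf 1$. Assumption 1 then holds for the cube in dimension $dH+1$. The stagewise means determine $\hat\mu$.

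Since $\gamma^{h-1}\ge1/3$ for $h\le H$, the vector with blocks $\gamma^{1-h}w_h/3$ and last coordinate zero lies in the cube. Its discounted cost is one third of the episodic cost. Theorem 2 therefore gives an episodic policy player from $\widetilde O(\mathrm{poly}(d,H)/\epsilon)$ trajectories.

Run the cost player separately at each stage, using the feature observed at that stage. Apply (6) to each stage and sum. The last three sums contribute at most $3H/\sqrt K+2H/\sqrt N$ to the error of the output. ∎

## 8 Conclusions

The expert's feature expectation does more than define the objective of imitation. It also reduces the effect of the unknown dynamics on planning to second order. The optimal leading term then depends only on the horizon and the size of the cost set.

Three questions remain open. Our $1/\epsilon$ term exceeds the lower bound $dH/\epsilon$ by polynomial factors. We bound the sample complexity, and do not bound the regret during data collection. Finally, polynomial running time requires a tractable set $\mathcal W$, although the sample bounds hold for every linear MDP.

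## References

[1] P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[2] U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[3] L. Shani, T. Zahavy and S. Mannor. Online apprenticeship learning. AAAI, 2022.

[4] L. Viano, A. Kamoutsi, G. Neu, I. Krawczuk and V. Cevher. Proximal point imitation learning. NeurIPS, 2022.

[5] L. Viano, S. Skoulakis and V. Cevher. Imitation learning in discounted linear MDPs without exploration assumptions. arXiv:2405.02181, 2024.

[6] A. Moulin, G. Neu and L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT, 2025.

[7] A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML, 2022.

[8] A. Moulin, G. Neu and L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS, 2025.

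[9] D. Tiapkin et al. Demonstration-regularized RL. ICLR, 2024.

[10] H. Zhou, S. Li, A. Braverman and W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

[11] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[12] Y. Duan and M. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. NeurIPS, 2024.

[13] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[14] W. Sun, A. Vemula, B. Boots and J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.

[15] G. Swamy et al. Inverse reinforcement learning without reinforcement learning. ICML, 2023.

[16] E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.

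[17] B. Polyak. A general method for solving extremal problems. Doklady Akademii Nauk SSSR, 1967.

[18] T. Xu, Y. Liang and G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. ICML, 2021.

[19] W. Newey and R. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. Econometrica, 2004.

[20] D. Garg et al. IQ-Learn: Inverse soft-Q learning for imitation. NeurIPS, 2021.

[21] C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[22] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[23] L. Khachiyan. Rounding of polytopes in the real number model of computation. Mathematics of Operations Research, 1996.

[24] S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. Machine Learning, 1996.

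[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[26] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $z_j=p\pi_j[\ell_j]-d^E[\ell_j]$. For an accepted iterate, $z_j=\langle r(\pi_j),q_j\rangle\ge-2H$.

Consider a rejected iterate, and write $\pi=\pi_j$ and $f=f_{v_j}$. By (E0),
$$d^E[f+\eta f^2]\ge\langle\hat\mu,v_j\rangle-\alpha .$$
Apply (3) with $U=\pi f$ and $F=\pi(f^2)$, and use $(\pi f)^2\le\pi(f^2)$. Together with (E1), this gives
$$\begin{aligned}p\pi[f+\eta f^2]&\le\rho\pi[f+(1+2\eta)f^2]+(1+\eta)\Delta\\&\le\hat\rho\pi[f+\kappa f^2]+\alpha+(1+\eta)\Delta .\end{aligned}$$
Subtracting, we get $z_j\ge L_j-2\alpha-(1+\eta)\Delta>\alpha$.

For losses in $[-2H,2H]$, exponential weights has regret at most $\lambda^{-1}\log|\mathcal A|+2\lambda JH^2$ against any fixed distribution [26, Theorem 2.2]. Apply this at each state against $\pi_E(\cdot|s)$, and average under $p$:
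$$\sum_jz_j\le3H\sqrt{J\log|\mathcal A|}\le\frac{\alpha^2J}{6H}.$$

Let $J_a$ be the number of accepted iterates. Then $\alpha(J-J_a)-2HJ_a\le\alpha J/2$, so $J_a\ge\alpha J/(6H)$. The rejected terms are positive, so the accepted terms sum to at most $\alpha^2J/(6H)\le\alpha J_a$. This proves (a).

For an accepted $\pi$ and any $v\in\mathcal W$, the test and (E1) give
$$\langle\hat\mu,v\rangle\le\rho\pi[f_v+(1+4\eta)f_v^2]+(1+\eta)\Delta+4\alpha .$$
Combining this with (E0) proves (b). ∎

### A.2 Proof of Lemma 2

We have $D(\rho_0)\le2$. Suppose that $D(\rho_t)\le\Delta_t$, and write $\pi=\pi^{(t)}$, $\rho'=\rho_{t+1}$ and $D'=D(\rho')$.

Take $|U|\le1$ and $v\in\mathcal W$ with $f_v=PU$. By (1),
$$p[U]-\rho'[U]=\gamma\big(\langle\mu_E,v\rangle-\rho_t\pi[f_v]\big).$$
Since $f_v^2\le P(U^2)$, the definition of $\rho'$, (1) and (3) give
$$\gamma\,\rho_t\pi[f_v^2]\le\rho'[U^2],\qquad \gamma\, d^E[f_v^2]\le p[U^2]\le2\rho'[U^2]+D'.$$
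Substituting in (4), we get
$$p[U]-\rho'[U]\le(1+6\eta)\rho'[U^2]+\eta D'+\gamma\big((1+\eta)\Delta_t+5\alpha\big).$$
Apply this to $U/(1+6\eta)$, multiply by $1+6\eta$, and take the supremum over $U$:
$$D'\le(1+6\eta)\Big(\eta D'+\gamma\big((1+\eta)\Delta_t+5\alpha\big)\Big).$$
As $\eta=1/(100H)$, rearranging yields
$$D'\le\gamma(1+10\eta)\Delta_t+6\alpha\le\Delta_{t+1}.$$
Finally, $\Delta_T\le2\exp(-T/(2H))+12H\alpha\le13H\alpha$. ∎

### A.3 Proof of Lemma 3

Write $r=r(\pi)$, $u=q-q^\pi\in2H\mathcal W$ and $U=\pi f_u$, so that $|U|\le2H$. By Assumption 1, the Bellman residual $f_q-f_w-\gamma P\pi f_q$ equals $f_e$ for some $e\in2H\mathcal W$. The residual of $q^\pi$ is zero, so
$$f_u=f_e+\gamma PU.\tag{7}$$

**Step 1: the residual is small on the expert's states.** The projected vector in the critic's objective equals $(f_e(s_i,a_i))_i-\gamma\mathsf P\xi(\pi,q)$. At the feasible point $q^\pi$, it equals $-\gamma\mathsf P\xi(\pi,q^\pi)$. Optimality of $q$, the triangle inequality and (E2) give
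$$\frac1m\sum_if_e(s_i,a_i)^2\le\frac{H^2\Delta}{8d}.$$
By (E3), $\rho\chi[f_e^2]\le H^2\Delta/(2d)$.

Let $b(s)=\max_af_e(s,a)^2\le4H^2$. By (5), $\rho[b]\le H^2\Delta$. Applying (3) to $b/(4H^2)$ gives $p[b]\le6H^2\Delta$. Hence
$$p\pi[f_e^2]\le6H^2\Delta,\qquad d^E[f_e^2]\le6H^2\Delta.\tag{8}$$

**Step 2: the feature mismatch is small.** Let $v\in\mathcal W$. Use (4), the first inequality of (3), and $5\alpha\le\Delta/2$:
$$\begin{aligned}-\langle r,v\rangle&=\big(\langle\mu_E,v\rangle-\rho\pi[f_v]\big)+\big(\rho[\pi f_v]-p[\pi f_v]\big)\\&\le3\rho\pi[f_v^2]+d^E[f_v^2]+3\Delta .\end{aligned}$$
The last inequality of (3) gives $\rho\pi[f_v^2]\le2p\pi[f_v^2]+4\Delta$. Since $\mathcal W$ is symmetric,
$$|\langle r,v\rangle|\le6\big(p\pi[f_v^2]+d^E[f_v^2]\big)+15\Delta\qquad\text{for all }v\in\mathcal W.\tag{9}$$

**Step 3: one step of $\pi$ stays on the expert's states.** Let $F:\mathcal S\to[0,1]$, and choose $v\in\mathcal W$ with $f_v=\eta PF$. Since $(PF)^2\le PF$, inequality (9) gives
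$$(1-6\eta)\,p\pi[PF]\le(1+6\eta)\,d^E[PF]+15\Delta/\eta .$$
By (1), $\gamma d^E[PF]\le p[F]$. Therefore
$$\gamma\,p\pi[PF]\le(1+13\eta)\,p[F]+1600H\Delta.\tag{10}$$

**Step 4: the critic is accurate.** Let $y=p\pi[f_u^2]$. Jensen's inequality gives $p[U^2]\le y$. Apply convexity of the square to (7), with weights $1-\sqrt\gamma\ge1/(2H)$ and $\sqrt\gamma$:
$$f_u^2\le2Hf_e^2+\sqrt\gamma\cdot\gamma P(U^2).$$
Integrate under $p\pi$. Use (8), and use (10) with $F=U^2/(4H^2)$:
$$y\le12H^3\Delta+\sqrt\gamma\,(1+13\eta)\,y+6400H^3\Delta .$$
Since $\sqrt\gamma\,(1+13\eta)\le1-1/(3H)$, we obtain $y\le CH^4\Delta$. By (7), (8) and (1), we also have
$$d^E[f_u^2]\le2d^E[f_e^2]+2p[U^2]\le CH^4\Delta .$$

**Step 5: the product.** Apply (9) to $v=u/(2H^2)\in\mathcal W$, and multiply by $2H^2$:
$$|\langle r,u\rangle|\le\frac3{H^2}\big(p\pi[f_u^2]+d^E[f_u^2]\big)+30H^2\Delta\le CH^2\Delta .\qquad∎$$

## B Technical Lemmas

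**Lemma 4.** Let $\iota=d^2\log(dJ/\delta)$ and $\Delta=13H\alpha$. For a sufficiently large $C$, suppose that
$$n\ge\frac{CH\iota}{\alpha},\qquad m\ge\frac{Cd\iota}{\Delta},\qquad N\ge\frac{CHd}{\alpha}\log\frac{d}{\alpha\delta}.$$
Then, with probability at least $1-\delta$, events (E0), (E2) and (E3) hold, and (E1) holds for each of $\rho_0,\dots,\rho_T$.

*Proof.* A subset of a ball of radius $R$ in a normed space of dimension $k$ has a $\beta$-net of size at most $(3R/\beta)^k$ for $\beta\le R$. Take $\beta=c\alpha/d$ and use the supremum norm.

The functions $f_v$ with $v\in\mathcal W$ have a net of logarithmic size $O(d\log(d/\alpha))$. The exponents that define $\Pi$ lie in a space of dimension at most $(d+1)^2$, so they have a net of logarithmic size $O(\iota)$. Changing an exponent by $\beta$ changes each action distribution by at most $2\beta$ in $\ell_1$. For small $c$, it therefore suffices to prove each event on these nets, with its additive tolerance divided by four.

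Suppose that $Z_1,\dots,Z_k$ are i.i.d. with $|Z_i|\le3$, and let $x\ge1$. Bernstein's inequality and the arithmetic–geometric mean inequality give, for $\theta\in(0,1]$,
$$\Big|\frac1k\sum_iZ_i-\mathbb EZ\Big|\le\theta\,\mathbb EZ^2+\frac{Cx}{\theta k}\tag{11}$$
with probability at least $1-2\exp(-x)$. We apply (11) three times, each with a union bound over the relevant net.

- For (E0), take $Z=\langle Y,v\rangle$ and $\theta=\eta$. Here $\mathbb EZ^2\le d^E[f_v^2]$.
- For (E1), condition on the earlier rounds. Take $Z=\pi(f_v+\kappa f_v^2)(s)$ and $\theta=\eta/9$. Here $Z^2\le9\pi(f_v^2)(s)$. The union over rounds adds $\log(T+1)=O(\iota)$.
- For (E3), take $Z=f_e^2/(4H^2)$ and $\theta=1/2$. Here $Z^2\le Z$.

For (E2), condition on all the pairs $(s_i,a_i)$. For fixed $(\pi,q)$, the $\xi_i$ are independent, centered and bounded by $2H$. The unit sphere in the range of $\mathsf P$ has a $\frac12$-net of size at most $5^d$. The norm $\|\mathsf P\xi\|_2$ is at most twice the largest inner product of $\xi$ with a point of this net. Hoeffding's inequality and a union bound give $\|\mathsf P\xi\|_2^2\le CH^2\iota$ at all net points $(\pi,q)$. The choice of $m$ gives (E2). ∎

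## C Proof of Theorem 3

Each family below has two actions $\pm$ and is indexed by $\sigma\in\{\pm\}^k$. All features are coordinate vectors, and each coordinate determines the next state. Assumption 1 therefore holds for the cube.

There are *choice states* $c_1,\dots,c_k$, which occur only at time zero and have initial probability $a/k$ each. Action $\pm$ at $c_i$ has feature $\mathbf e_{i,\pm}$. The expert plays $\sigma_i$, which is optimal. Actions have no effect at other states.Suppose that flipping any one sign changes the law of the learner's observations by at most $1/2$ in total variation. Averaged over $\sigma$, the output then errs at each $c_i$ with probability at least $1/4$. If an error costs $B$, some instance has expected suboptimality at least $aB/4$.

**Part 1.** Let $k=\lfloor\min(W^2,d/2)\rfloor\ge W^2/4$ and $a=5\epsilon/H\le1/4$. The feature $\mathbf e_{i,\pm}$ leads to an absorbing state $(i,\pm)$, which has that same feature. Set
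$$\nu_0(i,\sigma_i)=\frac{1/2-a}{k},\qquad \nu_0(i,-\sigma_i)=\frac1{2k},\qquad w=\sum_i\mathbf e_{i,-\sigma_i}.$$
Then $w\in\mathcal C$ and $B=H$, so $aB/4>\epsilon$. For every $\sigma$, the vector $\mu_E$ is uniform on the $2k$ coordinates.

Only the initial state of a trajectory carries information about $\sigma$. Flipping one sign gives Kullback–Leibler divergence
$$\frac ak\log\frac1{1-2a}\le\frac{4a^2}{k}$$
per trajectory. By Pinsker's inequality, the learner needs more than $k/(8a^2)=\Omega(W^2H^2/\epsilon^2)$ trajectories.

**Part 2.** Use the same family, but set $\nu_0(i,\pm)=(1-a)/(2k)$. The MDP no longer depends on $\sigma$. The expert's vector $Y$ equals $\mathbf e_{i,\pm\sigma_i}$ with probability $(1\pm a)/(2k)$. Flipping one sign gives divergence
$$\frac ak\log\frac{1+a}{1-a}\le\frac{4a^2}{k}$$
per expert trajectory. Hence $N>k/(8a^2)$.

**Part 3.** Let $k=\lfloor d/2\rfloor-1$ and $a=9\epsilon/H<1/2$. Add absorbing states *good* and *bad*, each with its own coordinate. The known cost vector is $w=\mathbf e_{\rm bad}$.

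The feature $\mathbf e_{i,\sigma_i}$ now leads to *good*, and $\mathbf e_{i,-\sigma_i}$ leads to *bad*. The state $(i,\pm)$ still has feature $\mathbf e_{i,\pm}$. Give $(i,-\sigma_i)$ initial probability $a/k$, and put the remaining mass $1-2a$ on *good*.

At time zero, the expert uses each of $\mathbf e_{i,+}$ and $\mathbf e_{i,-}$ with probability $a/k$. It reaches *bad* with probability $a$. Thus $\mu_E$ does not depend on $\sigma$. An error costs $B=\gamma H\ge H/2$, so $aB/4>\epsilon$.

Two instances that differ only in $\sigma_i$ can be coupled until a trajectory starts at $c_i$ or $(i,\pm)$. This has probability $2a/k$ per trajectory. The learner therefore needs more than $k/(4a)=\Omega(dH/\epsilon)$ trajectories. ∎
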